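# Minimax Rates of Power-based Kernel Selection for the Kernel-based Conditional Independence Test

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional independence (CI) testing with kernels depends heavily on which kernels are used. For the kernel-based CI test (KCI), Wang et al. [2025] select them by the ratio of the statistic to its asymptotic standard deviation. They show that, for one fixed kernel, this ratio is estimated at the rate $n^{-(\beta-1)/(2(\beta+p))}$, where $\beta$ is the smoothness of the conditional mean embeddings and $p$ describes the eigenvalue decay. This rate is caused by regression error and is always slower than $n^{-1/4}$. In this paper, we determine how much the regressions must cost. Under the same smoothness and decay assumptions, we construct a criterion with error $n^{-1/2}$, in which the regressions contribute only $n^{-2\beta/(2\beta+p)}$. The bound is uniform over families of kernels. A matching lower bound shows that it is optimal, up to constants, jointly in the sample size, signal strength, variance level, number of candidates and confidence level, both for estimating the criterion and for maximizing it. We also show that the original plug-in criterion has exact worst-case rate $n^{-\beta/(2(\beta+p))}$, so the change of estimator is necessary.

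## 1 Introduction

Conditional independence (CI) testing asks whether two random variables $X$ and $Y$ remain related once a third variable $Z$ is known. The hypothesis $X\perp\!\!\!\perp Y\mid Z$ is basic to causal discovery, variable selection and fairness assessment. The kernel-based CI test (KCI) of Zhang et al. [2011] maps $X$ and $Y$ into reproducing kernel Hilbert spaces (RKHS), regresses both feature maps on $Z$, and measures the covariance of the residuals. The two regression functions are called conditional mean embeddings (CMEs).

The power of KCI depends on its kernel parameters $\omega$. Wang et al. [2025] choose them by maximizing an estimate of $J_\omega=\eta_\omega/\sigma_\omega$, where $\eta_\omega$ is the population statistic and $\sigma_\omega$ determines its asymptotic standard deviation. Their main result (Theorem 3) concerns one fixed $\omega$ with $\sigma_\omega\ge c$ and $1<\beta\le2$. At a fixed confidence level, it bounds the estimation error by a multiple of

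$$c^{-3}n^{-1/2}+c^{-3}n^{-\frac{\beta-1}{2(\beta+p)}}. \tag{1}$$

The second term is the regression error, and it always dominates. They leave uniform convergence over $\omega$ open.

**Contributions.** We replace (1) by

$$c^{-2}\sqrt{\frac tn}+c^{-3}\Big(\frac{\sqrt t}{n}\Big)^{\frac{2\beta}{2\beta+p}},\qquad t\asymp\log\frac{2M}{\delta}. \tag{2}$$

This holds with probability $1-\delta$, simultaneously over $M$ candidates, for every $\beta>1$. The exponent of the regression term rises from below $1/4$ to above $2/3$. The bound is a special case of Theorem 1, which needs no lower bound on $\sigma_\omega$ and also covers continuous families of kernels. Theorem 2 shows that neither term can be improved by any estimator or selection rule. Theorem 3 gives the exact rate of the plug-in criterion. For example, when $\beta=2$, $p=1$ and $c$ is fixed, the bound (1) is $n^{-1/6}$, the true plug-in rate is $n^{-1/3}$, and the optimal rate is $n^{-1/2}$.

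## 2 Preliminaries

### 2.1 Related Works

**CI testing and regression error.** Nontrivial CI testing is impossible without restrictions on the distribution [Shah and Peters, 2020]. For kernel tests, these restrictions usually concern the accuracy of the CMEs, whose learning rates are known [Fischer and Steinwart, 2020, Li et al., 2022, Meunier et al., 2024]. Pogodin et al. [2024] reduce the null bias of KCI by fitting the same regression on independent samples. Miyazaki and Uematsu [2025] and Bergen et al. [2026] obtain uniform asymptotic level when the product of the two regression errors is $o(n^{-1/2})$. This product structure protects the numerator of $J_\omega$. Under the alternative it does not protect the denominator, which is the main difficulty here.

**Kernel selection.** Signal-to-noise criteria and their uniform convergence were studied for two-sample tests by Gretton et al. [2012] and Liu et al. [2020]. Apart from Wang et al. [2025], the closest works are the following two. He et al. [2025] prove uniform convergence for KCI with the fitted CMEs held fixed, so their limit is the criterion of the fitted residuals and not $J_\omega$. Leman et al. [2026] give a uniform bound for a criterion that compares interventional distributions, and it retains a term linear in one nuisance error. Minimax lower bounds for unnormalized kernel discrepancies are given by Cribeiro-Ramallo et al. [2026].

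**Functional estimation.** We borrow the idea of undersmoothing regressions on separate folds from Newey and Robins [2018] and McClean et al. [2024]. Bias corrections that combine several resolutions appear in Robins et al. [2008]. The exponent $2\beta/(2\beta+p)$ and the random-sign prior in our lower bound are familiar from quadratic functionals and nonparametric testing [Bickel and Ritov, 1988, Ingster and Suslina, 2003].

### 2.2 The KCI statistic and its power criterion

**KCI statistic.** We observe $n$ independent copies $(x_i,y_i,z_i)$ of $(X,Y,Z)$, with values in standard Borel spaces. Each $\omega\in\Omega$ specifies kernels $k_X,k_Y,k_Z$ with feature maps $\phi_x,\phi_y,\phi_z$. All kernels are measurable with separable RKHSs, and we omit $\omega$ when it is fixed. Let $\mu_X(z)=\mathbb E[\phi_x(X)\mid Z=z]$ and $r_X=\phi_x(X)-\mu_X(Z)$, and define $\mu_Y,r_Y$ likewise. Put

$$\Psi=r_X\otimes r_Y\otimes\phi_z(Z),\qquad C=\mathbb E\Psi,\qquad \eta=\|C\|^2,\qquad \sigma^2=\operatorname{Var}\langle\Psi,C\rangle .$$

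Then $\eta$ and $\sigma$ are the quantities $C^2_{\rm KCI}$ and $\sigma_1$ of Wang et al. [2025]. The power criterion is $J=\eta/\sigma$. We set $J=0$ if $\eta=0$, and $J=\infty$ if $\sigma=0<\eta$.

**Plug-in criterion.** Wang et al. [2025, Algorithm 1] fit both CMEs by kernel ridge regression and substitute the in-sample residuals into $\Psi$. With $\hat h_{ij}=\langle\hat\Psi_i,\hat\Psi_j\rangle$, their criterion $\hat J^{\rm pl}$ is the mean of the $n$ numbers $\frac1{n-1}\sum_{j\ne i}\hat h_{ij}$ divided by their standard deviation.

## 3 Debiased kernel selection for conditional independence testing

Perturbing $\mu_X$ changes $\sigma^2$ to first order, with a coefficient involving conditional third moments of the residuals. No smoothness is assumed for these moments, so we reduce the regression bias by undersmoothing. However, undersmoothed fits are noisy, and a variance estimate multiplies two of them. We therefore use two penalties, arranged so that two undersmoothed scores are never multiplied.

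**Complexity of the family.** Let $M$ be the size of a subset of $\Omega$ that approximates every kernel triple in $\Omega$ within $n^{-5}$ in the supremum norm. For a finite grid, take $M=|\Omega|$. Gaussian and Laplace kernels are 1-Lipschitz in the log-bandwidth, so three bandwidths in $[h_-,h_+]$ need only $M\le(1+n^5\log(h_+/h_-))^3$, in any dimension. A bounded Lipschitz family with $D$ parameters has $\log M=O(D\log n)$. For $\delta\in(0,1)$, define

$$t=6+\log\frac M\delta,\qquad \varepsilon=\sqrt{\frac tn},\qquad \rho=\Big(\frac{\sqrt t}{n}\Big)^{\frac{2\beta}{2\beta+p}}. \tag{3}$$

**Regression fits.** Let $\ell$ be the kernel on $Z$ used for regression. For a fold $T$ of size $m$ with Gram matrix $G_T$, set

$$\hat\mu_X(z)=\sum_{j\in T}w_j(z)\phi_x(x_j),\qquad w(z)=\frac1m f_\lambda(G_T/m)\big(\ell(z_j,z)\big)_{j\in T},$$

where $f_\lambda(x)=\sum_{k=0}^{q-1}\lambda^k(x+\lambda)^{-k-1}$ and $q=\lceil\beta/2\rceil$. Define $\hat\mu_Y$ in the same way. This is kernel ridge regression when $\beta\le2$, and its iterated version otherwise.

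**Two penalties.** Take ten disjoint folds of size $m=\lfloor n/10\rfloor$, named $E_0,E_1$ and $T_k,T_k'$ for $k=0,\dots,3$. Let

$$\lambda_-=\frac{10(t+\log m)}m,\qquad \lambda_+=\max\{\lambda_-,\rho^{1/\beta}\}.$$

Let $\hat\Psi^{(k)}$ be $\Psi$ with $\mu_X$ fitted on $T_k$ and $\mu_Y$ fitted on $T_k'$. We use $\lambda_-$ for $k=0,1$ and $\lambda_+$ for $k=2,3$. Define

$$\hat C=\frac1m\sum_{i\in E_0}\hat\Psi^{(0)}_i,\qquad \hat\eta=\|\hat C\|^2,\qquad g_k=\big(\langle\hat\Psi_i^{(k)},\hat C\rangle\big)_{i\in E_1}\quad(k=1,2,3).$$

**Kernel selection.** Writing $\operatorname{cov}$ for the empirical covariance on $E_1$ with divisor $m$, our criterion is

$$\hat V=\operatorname{cov}(g_1,g_2)+\operatorname{cov}(g_1,g_3)-\operatorname{cov}(g_2,g_3),\qquad 
\hat J=\frac{\hat\eta}{\sqrt{\max(\hat V,0)+\varepsilon^2+\hat\eta\rho}}. \tag{4}$$

We select a maximizer of $\hat J_\omega$. Everything is computed from Gram matrices, and the regression weights are shared by all candidates.

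## 4 Theoretical Results

Write $\ell_z=\ell(z,\cdot)$ and $\Sigma=\mathbb E[\ell_Z\otimes\ell_Z]$. We use the following assumptions, with constants $A,B>0$, $p\in(0,1]$ and $\beta>1$.

- **(Boundedness)** The kernel $\ell$ and all kernels in $\Omega$ are bounded by 1.
- **(EVD)** The eigenvalues of $\Sigma$ satisfy $\nu_i\le Ai^{-1/p}$.
- **(SRC)** For every $\omega\in\Omega$, we have $\mu_X(Z)=F\Sigma^{(\beta-1)/2}\ell_Z$ almost surely for some operator $F$ with $\|F\|_{\rm HS}\le B$, and likewise for $\mu_Y$.

Assumption (SRC) says that both CMEs have norm at most $B$ in the interpolation space $[\mathrm{HS}]^\beta$. For a single $\omega$, these are the assumptions of Wang et al. [2025] up to normalization. We drop their requirements that $\beta\le2$ and that the fitted residuals be bounded. Note that $\|\Psi\|\le4$, $\eta\le1$ and $\sigma\le4\sqrt\eta$.

**Theorem 1.** *Under these assumptions there is a constant $K=K(A,B,\beta,p)$ such that, if $n\ge\max(10,t)$, then with probability at least $1-\delta$, for all $\omega\in\Omega$,*

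$$|\hat J_\omega-J_\omega|\le K\left[\varepsilon+J_\omega\min\Big\{1,\ \frac{\varepsilon}{\sigma_\omega}+\frac{\eta_\omega\rho}{\sigma_\omega^2}\Big\}\right]. \tag{5}$$

*The minimum is read as 1 when $\sigma_\omega=0$.*

The proof is in Appendix B. Restricting to $\sigma_\omega\ge c$ gives (2). The term containing $\rho$ matters only when $J_\omega>\varepsilon/\rho$, a threshold that grows polynomially in $n$ for fixed $t$.

There is also a version that needs no knowledge of $\beta$ or $p$. Taking $q=1$, $\lambda_+=\lambda_-$ and $\rho=\varepsilon$, the bound (5) holds with $\rho=\varepsilon$ and without (EVD). This still gives the root-$n$ rate.

To state optimality, let $\mathcal P(a,c)$ be the set of distributions that satisfy the assumptions and have $\eta_\omega\le a^2$ and $\sigma_\omega\ge c$ for all $\omega$. The choice $a=1$ places no restriction on $\eta_\omega$. Define

$$R=\frac{a^2}{c}\min\Big\{1,\ \frac\varepsilon c+\frac{a^2\rho}{c^2}\Big\}.$$

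**Theorem 2.** *Fix $A,B,\beta,p$. There are a regression kernel $\ell$, constants $c_0,c_1>0$, and for each $M\ge1$ a family $\Omega$ of $M$ kernel triples, with the following property. Let $0<a\le1$, $0<c\le c_0a$, $\delta\le1/8$ and $n\ge t$. Then every estimator $\tilde J$ satisfies*

$$\sup_{P\in\mathcal P(a,c)}P\Big(\max_\omega|\tilde J_\omega-J_\omega|\ge c_1R\Big)>\delta .$$

*If $M\ge2$, every selection rule $\tilde\omega$ satisfies*

$$\sup_{P\in\mathcal P(a,c)}P\Big(\max_\omega J_\omega-J_{\tilde\omega}\ge c_1R\Big)>\delta .$$

The proof is in Appendix C. The two theorems match. If $a^2/c\ge\varepsilon$, then $\varepsilon\le16R$ because $c\le4a$. Hence (5) is $O(R)$ on $\mathcal P(a,c)$, and maximizing $\hat J$ loses at most twice that amount. If $a^2/c<\varepsilon$, then every $J_\omega\le16R$, and the zero estimate and an arbitrary selection suffice. Thus $R$ is the minimax rate for both problems, in the worst case over bounded kernels, with no logarithmic gap.

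Our last result concerns the plug-in criterion, with the penalty of Li et al. [2022] on which (1) rests.

**Theorem 3.** *Let $1<\beta\le2$, let $\hat J^{\rm pl}$ use the penalty $\lambda\asymp n^{-1/(\beta+p)}$, and put $\gamma_n=n^{-\beta/(2(\beta+p))}$.*

*(i) For fixed $\omega$ and $c>0$, we have $|\hat J^{\rm pl}-J|=O_P(\gamma_n)$ uniformly over distributions that satisfy the assumptions and $\sigma\ge c$.*

*(ii) There are fixed kernels, a constant $c_2>0$, and distributions $P_n$ satisfying the assumptions with $\sigma=15/1024$, such that $P_n(|\hat J^{\rm pl}-J|\ge c_2\gamma_n)\ge1/2$ for all large $n$.*

The proof is in Appendix D. Part (i) improves (1) for the same estimator. Part (ii) shows that no further analysis of that estimator can give the root-$n$ rate.

## 5 Conclusion and Future Work

We have determined the minimax rate for estimating and maximizing the power criterion of KCI. At a fixed variance level, the unknown CMEs do not affect the rate. At small variance levels, they add an unavoidable nonparametric term.

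Our results are theoretical. The ten-fold split and the constants were chosen for the proof, and we have not evaluated them empirically. We assume a regression kernel fixed in advance, and attaining the optimal second term uses $\beta$ and $p$. Adapting to these parameters and treating misspecified CMEs are natural next steps. Calibration of the final test is a separate question that we do not address.

# Appendices

Appendix A collects notation and standard inequalities. Appendices B, C and D prove Theorems 1, 2 and 3.

## A Notation and Standard Inequalities

The symbol $\lesssim$ hides constants depending only on $A,B,\beta,p$. For vectors indexed by a fold $E$, let $\|v\|_E^2=m^{-1}\sum_{i\in E}\|v_i\|^2$. A random quantity is *$T$-free* if it is a function of $z_1,\dots,z_n$ and of the pairs $(x_i,y_i)$ with $i\notin T$.

Let $N(\lambda)=\operatorname{tr}\Sigma(\Sigma+\lambda)^{-1}$. Then $N(\lambda)\le1/\lambda$, and (EVD) gives $N(\lambda)\lesssim\lambda^{-p}$ by comparison with an integral when $p<1$. Put

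$$\alpha_\lambda=\lambda^{\beta/2}+\varepsilon,\qquad \tau_\lambda=\sqrt{N(\lambda)/n}+\varepsilon .$$

Since $\beta>1$ and $t\le n$, we have $\lambda_-^\beta\lesssim(t/n)^\beta+(\log n/n)^\beta\lesssim\varepsilon^2$. Also $\varepsilon\sqrt{N(\lambda_+)/n}\lesssim(\sqrt t/n)\rho^{-p/(2\beta)}=\rho$. Hence

$$\varepsilon,\rho\le1,\qquad\lambda_\pm\lesssim1,\qquad \alpha_{\lambda_-}\lesssim\varepsilon,\qquad \alpha_{\lambda_+}^2+\varepsilon\tau_{\lambda_+}\lesssim\rho+\varepsilon^2. \tag{6}$$

The proof of Theorem 1 uses (EVD) and the value of $\rho$ only through (6). For the version stated after that theorem, (6) follows from $N(\lambda_-)\le n$. Moreover, (SRC) with $\beta>2$ implies (SRC) with $\beta=2$, so $q=1$ is allowed there.

We use the following results in separable Hilbert spaces.

**(H)** [Pinelis, 1994, Theorem 3.5.] If $U_j$ are independent and centered with $\|U_j\|\le a_j$, then $\|\sum_jU_j\|\le(2x\sum_ja_j^2)^{1/2}$ with probability at least $1-2e^{-x}$.

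**(T)** [Talagrand's inequality; Bousquet, 2002.] Let $U_1,\dots,U_m$ be i.i.d. and centered, with $\|U_1\|\le L$ and $\mathbb E\langle u,U_1\rangle^2\le v$ for all unit $u$. With probability at least $1-e^{-t}$,

$$\Big\|\frac1m\sum_jU_j\Big\|\lesssim\sqrt{\frac{\mathbb E\|U_1\|^2}m}+\sqrt{\frac{vt}m}+\frac{Lt}m .$$

**(O)** [Tropp, 2015, Theorem 7.7.1, extended by finite-dimensional compression as in Minsker, 2017.] Let $U_j$ be independent, centered, self-adjoint Hilbert–Schmidt operators with $\|U_j\|_{\rm op}\le L$ and $\sum_j\mathbb EU_j^2\preceq V$. Put $v=\|V\|_{\rm op}$. For $x\ge\sqrt v+L/3$,

$$P\Big(\Big\|\sum_jU_j\Big\|_{\rm op}>x\Big)\le\frac{8\operatorname{tr}V}{v}\exp\Big(-\frac{x^2/2}{v+Lx/3}\Big).$$

**(P)** [Bhatia, 1997.] Let $S_1,S_2$ be positive Hilbert–Schmidt contractions. For $0<s\le1$, the map $S\mapsto S^s$ is operator monotone and $\|S_1^s-S_2^s\|_{\rm op}\le\|S_1-S_2\|_{\rm op}^s$. For $s\ge1$, we have $\|S_1^s-S_2^s\|_{\rm HS}\le s\|S_1-S_2\|_{\rm HS}$.

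## B Proof of the Convergence Rate

We show below that, with probability at least $1-\delta$, for all $\omega$,

$$|\hat\eta-\eta|\lesssim\sqrt\eta\,\varepsilon+\varepsilon^2,\qquad |\hat V-\sigma^2|\lesssim\sigma\varepsilon+\varepsilon^2+\eta\rho. \tag{7}$$

*Proof of Theorem 1, given (7).* Let $\hat s$ be the denominator in (4). By (7) and the arithmetic–geometric mean inequality, $\hat\eta+\varepsilon^2\asymp\eta+\varepsilon^2$ and $\sigma^2\lesssim\max(\hat V,0)+\varepsilon^2+\eta\rho$. Therefore

$$\hat s\gtrsim\sigma+\varepsilon,\qquad |\hat s^2-\sigma^2|\lesssim\sigma\varepsilon+\varepsilon^2+\eta\rho .$$

In particular, $0\le\hat J\lesssim(\eta+\varepsilon^2)/(\sigma+\varepsilon)\le J+\varepsilon$. This proves (5) whenever its minimum equals 1.

Otherwise $\varepsilon<\sigma\le4\sqrt\eta$, and

$$|\hat J-J|\le\frac{|\hat\eta-\eta|}{\hat s}+J\,\frac{|\hat s^2-\sigma^2|}{\hat s(\hat s+\sigma)}\lesssim\frac{\sqrt\eta\,\varepsilon}{\sigma}+J\Big(\frac\varepsilon\sigma+\frac{\eta\rho}{\sigma^2}\Big).$$

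Since $\sqrt\eta\le4J$, this gives (5). ∎

To prove (7), first fix $\omega$. Section B.4 defines an event $\mathcal E$ that depends only on the $z_i$ and has probability at least $1-110e^{-t}$. We work on $\mathcal E$. The following lemma is also proved there.

**Lemma 4.** *Let $\hat\Psi$ use training folds $T,T'$ and penalty $\lambda\in\{\lambda_-,\lambda_+\}$, and let $E$ be a third fold. There is a decomposition $\hat\Psi_i-\Psi_i=D_i^b+D_i^\xi$, $i\in E$, depending only on these three folds, such that outside an event of probability $6e^{-t}$,*

$$\|D^b\|_E\lesssim\alpha_\lambda,\qquad\|D^\xi\|_E\lesssim\tau_\lambda. \tag{8}$$

*For any given $(T\cup T')$-free scalars $u_i$, outside a further event of probability $4e^{-t}$,*

$$\Big\|\frac1m\sum_{i\in E}u_iD_i^\xi\Big\|\lesssim\varepsilon\|u\|_E. \tag{9}$$

### B.1 The convergence rate of $\hat\eta$

By (H), the mean of $\Psi_i$ on $E_0$ is within $O(\varepsilon)$ of $C$. Apply Lemma 4 to $\hat\Psi^{(0)}$ with $u_i=1$, and use $\alpha_{\lambda_-}\lesssim\varepsilon$. This gives

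$$\|\hat C-C\|\lesssim\varepsilon, \tag{10}$$

which implies the first part of (7).

### B.2 The convergence rate of $\hat V$

Let $g=(\langle\Psi_i,\hat C\rangle)_{i\in E_1}$ and $e_k=g_k-g$. Write $e_k=e_k^b+e_k^\xi$ according to Lemma 4, and let $\operatorname{sd}$ denote the empirical standard deviation on $E_1$. Expanding (4) gives the identity

$$\hat V-\operatorname{sd}(g)^2=\operatorname{cov}(e_1,\,2g+e_2+e_3)-\operatorname{cov}(e_2,e_3). \tag{11}$$

**Regression error.** Take $u$ to be $2g+e_2+e_3$ minus its empirical mean. It is $(T_1\cup T_1')$-free. Use (9) for $e_1^\xi$, and Cauchy–Schwarz with (8) for $e_1^b$. We obtain

$$|\operatorname{cov}(e_1,2g+e_2+e_3)|\lesssim\varepsilon\|\hat C\|\Big(\operatorname{sd}(g)+\|\hat C\|(\alpha_{\lambda_+}+\tau_{\lambda_+})\Big).$$

Next, write

$$\operatorname{cov}(e_2,e_3)=\operatorname{cov}(e_2^\xi,e_3)+\operatorname{cov}(e_2^b,e_3^\xi)+\operatorname{cov}(e_2^b,e_3^b).$$

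The vector $e_3$ is $(T_2\cup T_2')$-free, and $e_2^b$ is $(T_3\cup T_3')$-free. So (9) applies to the first two terms, and Cauchy–Schwarz applies to the third. Their sum is $\lesssim\|\hat C\|^2(\varepsilon\tau_{\lambda_+}+\alpha_{\lambda_+}^2)$ in absolute value, where we used $\varepsilon\le\alpha_{\lambda_+}$. By (6) and (11),

$$|\hat V-\operatorname{sd}(g)^2|\lesssim\varepsilon\|\hat C\|\operatorname{sd}(g)+\|\hat C\|^2(\rho+\varepsilon^2). \tag{12}$$

**Sampling error.** The variables $H_i=\langle\Psi_i,C\rangle-\eta$ are centered and bounded by 5, with $\mathbb EH_i^2=\sigma^2$ and $\operatorname{Var}H_i^2\le25\sigma^2$. Applying (T) to $H_i$ and to $H_i^2-\sigma^2$ gives $|\operatorname{sd}(H)^2-\sigma^2|\lesssim\sigma\varepsilon+\varepsilon^2$. Hence $|\operatorname{sd}(H)-\sigma|\lesssim\varepsilon$, as one sees by treating $\sigma\ge\varepsilon$ and $\sigma<\varepsilon$ separately.

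By (10), we also have $|\operatorname{sd}(g)-\operatorname{sd}(H)|\le4\|\hat C-C\|\lesssim\varepsilon$. Thus $|\operatorname{sd}(g)-\sigma|\lesssim\varepsilon$. Inserting this and $\|\hat C\|\lesssim\sqrt\eta+\varepsilon\lesssim1$ into (12) proves the second part of (7).

### B.3 Uniformity over the kernel family

The argument used $\mathcal E$, four instances each of (8) and (9), one further application of (H), and two of (T). The total failure probability is at most $154e^{-t}<\delta/M$. So (7) holds at all $M$ approximating parameters with probability at least $1-\delta$.

A fitted residual is the embedding of the signed measure $\delta_{x_i}-\sum_jw_j(z_i)\delta_{x_j}$, which does not depend on $\omega$. By (14) below, its total variation is $\lesssim\sqrt n$. Each inner product of two fitted $\Psi$'s is therefore $O(n^2)$, and it changes by $O(n^{-3})$ when the kernels change by $n^{-5}$.

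The quantities $\hat\eta$ and $\hat V$ are fixed combinations of averages of products of at most two such inner products. They therefore change by $O(1/n)=O(\varepsilon^2)$. The same holds for $\eta$ and $\sigma^2$, since true residuals embed measures of total variation at most 2. It follows that $\sqrt\eta$ and $\sigma$ change by $O(\varepsilon)$, and (7) extends to all of $\Omega$.

### B.4 CME convergence

**The design event.** For a fold $I$, let $\Sigma_I=m^{-1}\sum_{i\in I}\ell_{z_i}\otimes\ell_{z_i}$. Let $\mathcal E$ be the event that, for every fold $I$ and every $\lambda\ge\lambda_-$,

$$\tfrac12(\Sigma+\lambda)\preceq\Sigma_I+\lambda\preceq\tfrac32(\Sigma+\lambda),\qquad\|\Sigma_I-\Sigma\|_{\rm HS}\le\sqrt{8t/m}. \tag{13}$$

For one fold, the second condition fails with probability at most $2e^{-t}$ by (H).

It suffices to check the first condition at $\lambda=\lambda_-$. Let $\psi_i=(\Sigma+\lambda)^{-1/2}\ell_{z_i}$ and $Q=\Sigma(\Sigma+\lambda)^{-1}$. The operators $U_i=\psi_i\otimes\psi_i-Q$ satisfy $\|U_i\|_{\rm op}\le1/\lambda$ and $\mathbb EU_i^2\preceq Q/\lambda$. Apply (O) with $x=m/2$ and $V=(m/\lambda)Q'$, where $Q'$ is $Q$ with its top eigenvalue raised to 1. The failure probability is at most $8(1+1/\lambda)e^{-3m\lambda/28}\le9e^{-t}$. Hence $P(\mathcal E)\ge1-110e^{-t}$.

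**Bias and noise.** Consider one regression on a fold $T$, with CME $\mu$ and true residuals $r_j$. Write $\hat\mu-\mu=b+\xi$, where

$$b(z)=\sum_{j\in T}w_j(z)\mu(z_j)-\mu(z),\qquad \xi(z)=\sum_{j\in T}w_j(z)r_j .$$

We have $w_j(z)=m^{-1}\langle\ell_{z_j},f_\lambda(\Sigma_T)\ell_z\rangle$ and $0\le f_\lambda(x)\le q/(x+\lambda)$. Thus, deterministically,

$$\sum_jw_j(z)^2\le\frac1m\sup_{x\ge0}xf_\lambda(x)^2\le\frac{q^2}{4m\lambda}. \tag{14}$$

**Lemma 5.** *Let $T,E$ be folds, possibly equal, and let $\lambda_-\le\lambda\lesssim1$. On $\mathcal E$, outside an event of probability $3e^{-t}$,*

$$\max_{i\in E}\big(\|b(z_i)\|+\|\xi(z_i)\|\big)\lesssim1,\qquad\|b\|_E\lesssim\alpha_\lambda,\qquad\|\xi\|_E\lesssim\tau_\lambda .$$

*For any given $T$-free Hilbert-valued $v_i$, on $\mathcal E$ and outside an event of probability $2e^{-t}$,*

$$\Big\|\frac1m\sum_{i\in E}\xi(z_i)\otimes v_i\Big\|\lesssim\varepsilon\|v\|_E. \tag{15}$$

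*Proof.* By (13), $\Sigma+\lambda\preceq2(\Sigma_T+\lambda)$ and $\Sigma_E\preceq3(\Sigma_T+\lambda)$.

*Bias.* This step is the usual argument for spectral regularization. Let $s=(\beta-1)/2$ and $\pi(x)=1-xf_\lambda(x)=(\lambda/(x+\lambda))^q$. By (SRC), $b(z)=-F\Sigma^s\pi(\Sigma_T)\ell_z$ at the sample points. Hence $\|b(z_i)\|\le B$, and

$$\|b\|_E=\|F\Sigma^s\pi(\Sigma_T)\Sigma_E^{1/2}\|_{\rm HS}\le\sqrt3B\,\|\Sigma^s\pi(\Sigma_T)(\Sigma_T+\lambda)^{1/2}\|_{\rm op}.$$

Note that $\pi(x)(x+\lambda)^u\le\lambda^u$ for $0\le u\le q$. If $s\le1/2$, operator monotonicity gives $\|\Sigma^s(\Sigma_T+\lambda)^{-s}\|_{\rm op}\le2^s$, so $\|b\|_E\lesssim\lambda^{\beta/2}$.

If $s>1/2$, write $\Sigma^s=\Sigma_T^s+(\Sigma^s-\Sigma_T^s)$. Then (P) and (13) give $\|b\|_E\lesssim\lambda^{\beta/2}+\lambda^{1/2}\varepsilon^{\min(s,1)}$. The last term is $\lesssim\varepsilon$ when $s\ge1$. When $1/2<s<1$, it is at most $\max(\lambda,\varepsilon)^{\beta/2}\le\alpha_\lambda$.

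*Noise.* Conditionally on all the $z_i$ and on the observations outside $T$, the $r_j$ are independent, centered and bounded by 2. Apply (H) with $x=t+\log m$, use (14), and take a union bound over $E$. This gives $\max_{i\in E}\|\xi(z_i)\|\lesssim1$ outside an event of probability $2e^{-t}$.

Let $\bar U$ be the mean over $T$ of $U_j=r_j\otimes(\Sigma+\lambda)^{-1/2}\ell_{z_j}$. Then

$$\|\xi\|_E=\|\bar U(\Sigma+\lambda)^{1/2}f_\lambda(\Sigma_T)\Sigma_E^{1/2}\|_{\rm HS}\le\sqrt6\,q\|\bar U\|_{\rm HS}.$$

The $U_j$ are i.i.d. and centered, with $\|U_j\|\le2/\sqrt\lambda$ and $\mathbb E\|U_j\|^2\le4N(\lambda)$. For an operator $u$ of unit Hilbert–Schmidt norm, $\mathbb E\langle u,U_j\rangle^2\le4\mathbb E\|u(\Sigma+\lambda)^{-1/2}\ell_Z\|^2\le4$. Since $m\lambda\ge t$, inequality (T) gives $\|\bar U\|\lesssim\tau_\lambda$ outside an event of probability $e^{-t}$.

*Averaged noise.* Let $W=(w_j(z_i))_{i\in E,j\in T}$, and let $S_If=m^{-1/2}(f(z_i))_{i\in I}$. Then $W=S_Ef_\lambda(\Sigma_T)S_T^*$ and $S_I^*S_I=\Sigma_I$, so $\|W\|_{\rm op}\le\sqrt3q$. The average in (15) equals $m^{-1}\sum_jr_j\otimes\big(\sum_iW_{ij}v_i\big)$, and

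$$\sum_j\Big\|\sum_iW_{ij}v_i\Big\|^2\le3q^2m\|v\|_E^2 .$$

A conditional application of (H) proves (15). ∎

*Proof of Lemma 4.* Let $\hat r_Y$ be the fitted residual of $Y$. Define

$$D_i^\xi=-\xi_X(z_i)\otimes\hat r_{Y,i}\otimes\phi_z(z_i)-r_{X,i}\otimes\xi_Y(z_i)\otimes\phi_z(z_i),$$

and define $D_i^b$ by replacing $\xi$ with $b$. Their sum is $\hat\Psi_i-\Psi_i$. Lemma 5 bounds $\max_i\|\hat r_{Y,i}\|$ by a constant and gives (8).

For (9), apply (15) twice. Use the $T$-free vectors $u_i\hat r_{Y,i}\otimes\phi_z(z_i)$ for the first term, and the $T'$-free vectors $u_ir_{X,i}\otimes\phi_z(z_i)$ for the second. ∎

## C Proof of the Lower Bound

### C.1 Kernels and reduction to testing

Let $X$ and $Y$ each consist of $M$ blocks in the unit ball of $\mathbb R^2$. Candidate $\omega$ uses the linear kernels on block $\omega$, together with $k_Z\equiv1$.

Let $L=\lceil\rho^{-p/\beta}\rceil$. For $p<1$, let $Z$ be uniform on $[0,1)$ and take

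$$\ell(z,z')=\kappa_0\sum_{k\in\mathbb Z}(1+|k|)^{-1/p}\cos\big(2\pi k(z-z')\big).$$

For $p=1$, take $\ell(z,z')=\kappa_0(1+\mathbf 1\{z=z'\})$ on $\mathbb N$, and let $Z$ be uniform on $\{1,\dots,2L\}$. The eigenvalue is then $\kappa_0(1+1/(2L))$ on constants and $\kappa_0/(2L)$ on centered functions. In both cases a small constant $\kappa_0$ ensures (Boundedness) and (EVD). A scalar function with coefficients $f_i$ in the $L^2$ eigenbasis has (SRC) norm $\|f\|_\beta=(\sum_if_i^2\nu_i^{-\beta})^{1/2}$.

There are $L$ disjoint cells of probability $1/L$, and functions $u_k$ supported on them, such that for all signs $s_k$,

$$|u_k|\le1,\qquad\mathbb Eu_k(Z)=0,\qquad\sum_k\mathbb Eu_k(Z)^2\gtrsim1,\qquad\Big\|\sum_ks_ku_k\Big\|_\beta\lesssim L^{\beta/(2p)}\lesssim\rho^{-1/2}. \tag{16}$$

For $p=1$, take $u_k=\mathbf 1_{\{2k-1\}}-\mathbf 1_{\{2k\}}$. For $p<1$, take $u_k(z)=u(Lz-k+1)$, where $u$ is a fixed nonzero smooth function with mean zero, $|u|\le1$ and support in $(0,1)$. In this case $\|\cdot\|_\beta$ is a periodic Sobolev norm of order $\beta/(2p)$. The bound follows by differentiation at integer orders and by Hölder's inequality between them.

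Given $Z$, the blocks will be independent. Each is built from a sign $\zeta$ with $\mathbb E[\zeta\mid Z]=\theta(Z)$ and from auxiliary fair coins. A *good* block has $\theta\equiv\theta_0$. A *bad* block has a perturbed $\theta$, drawn from a prior independently of the other blocks.

Suppose every bad block has a criterion at least $\Delta$ below the good value. Let $\mathcal K$ be the symmetrized Kullback–Leibler divergence between the good law and the bad mixture of $(z_i,\zeta_i)_{i\le n}$.

**Lemma 6.** *Suppose $\mathcal K<t/16$ and $\delta\le1/8$. Then no estimator has error below $\Delta/2$ with probability at least $1-\delta$ under all these distributions. If $M\ge2$, no selection rule has loss below $\Delta$ with that probability.*

*Proof.* Let $M\ge2$, and let $P_\omega$ be the mixture in which only block $\omega$ is good. Conditional independence of the blocks and data processing give $\mathrm{KL}(P_\omega\|P_1)\le\mathcal K$. A successful rule has $P_\omega(\tilde\omega=\omega)\ge1-\delta$ for all $\omega$. Hence $P_1(\tilde\omega=\omega)\le2\delta/M$ for some $\omega\ne1$. With $x=M/(2\delta)\ge4$, data processing for this event gives

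$$\mathcal K\ge(1-\delta)\log x-\log2\ge\tfrac38\log x\ge t/16,$$

a contradiction. Maximizing a successful estimator would give a successful rule.

For $M=1$, thresholding a successful estimator gives an event of probability at least $1-\delta$ under the good law and at most $\delta$ under the bad mixture. The same inequality applies. ∎

We now give two constructions in $\mathcal P(a,c)$ with $\mathcal K<t/16$. Their gaps satisfy

$$\Delta\gtrsim\frac{a^2}c\min\Big\{1,\frac\varepsilon c\Big\}\qquad\text{and}\qquad\Delta\gtrsim\frac{a^2}c\min\Big\{1,\frac{a^2\rho}{c^2}\Big\}, \tag{17}$$

respectively. The larger gap is $\gtrsim R$, which proves Theorem 2. Throughout, $c_0$ and $\kappa$ are sufficiently small constants.

We use one elementary bound in both constructions. Let $|d|\le\theta_0\le1/6$. The likelihood ratio of a sign with mean $\theta_0+d$ to one with mean $\theta_0$ is $1+y$, where $y=d\zeta/(1+\theta_0\zeta)$. Under $\theta_0$ we have $\mathbb Ey=0$ and $|y|\le2|d|$. The symmetrized divergence is therefore

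$$\mathbb E[y\log(1+y)]\le2\mathbb Ey^2\le8d^2. \tag{18}$$

### C.2 The sampling term

Let $\chi$ be a fair sign, and let a block be $X=\frac12\chi(a,\zeta)$, $Y=(\chi,0)$, with $\theta$ constant. Both CMEs vanish, and $\Psi$ can be identified with $\frac12(a,\zeta)$. Thus

$$\eta=\frac{a^2+\theta^2}4,\qquad\sigma=\frac{\theta\sqrt{1-\theta^2}}4,\qquad J=\frac{a^2+\theta^2}{\theta\sqrt{1-\theta^2}} .$$

Take $\theta_0=8c$, and give bad blocks the value $\theta_0+h$, where $h=\min(\theta_0,\kappa\varepsilon)$. For $\theta\in[\theta_0,2\theta_0]\subset(0,a/4]$, we have $\eta\le a^2$, $\sigma\ge c$, $J\ge a^2/\theta$, and

$$\theta\,\frac{d\log J}{d\theta}=\frac{2\theta^2}{a^2+\theta^2}-1+\frac{\theta^2}{1-\theta^2}\le-\frac12 .$$

The gap is at least $a^2h/(8\theta_0^2)$, which is the first bound in (17). By (18), $\mathcal K\le8nh^2\le8\kappa^2t<t/16$.

### C.3 The regression term

Now use scalar blocks. A fair coin chooses between $(X,Y)=(\zeta,a\zeta)$ and $(X,Y)=(a\chi,\chi)$. Then $XY=a$, $\mu_X=\theta/2$ and $\mu_Y=a\theta/2$.

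Take $\theta_0=4c/a\le1/6$ and $h=\min(\theta_0,\kappa\sqrt\rho)$. A bad block has $\theta=\theta_0+h\sum_ks_ku_k$, with independent fair signs $s_k$. By (16), $\|\theta\|_\beta\lesssim c_0+\kappa$, so (SRC) holds.

**Separation.** We have $\Psi=a+a\theta^2/4-\theta U/2$, where $U=aX+Y$ satisfies

$$\mathbb E[U\mid Z]=a\theta,\qquad\mathbb E[U^2\mid Z]=\Gamma:=2a^2+\tfrac12(1+a^2)^2\in[\tfrac12,4].$$

With $m_j=\mathbb E\theta(Z)^j$, this gives

$$\mathbb E\Psi=a\Big(1-\frac{m_2}4\Big),\qquad\operatorname{Var}\Psi=\frac{\Gamma m_2}4-\frac{a^2(3m_4+m_2^2)}{16}.$$

As $\Psi$ is scalar, $\eta=(\mathbb E\Psi)^2$, $\sigma=\mathbb E\Psi\sqrt{\operatorname{Var}\Psi}$ and $J=\mathbb E\Psi/\sqrt{\operatorname{Var}\Psi}$.

A good block has $\operatorname{Var}\Psi\in[\theta_0^2/9,\theta_0^2]$. For a bad block, put $v=\mathbb E(\theta-\theta_0)^2\asymp h^2$. Then

$$m_2=\theta_0^2+v,\qquad m_2^2\le\theta_0^4+3\theta_0^2v,\qquad m_4\le\theta_0^4+11\theta_0^2v .$$

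Its variance exceeds the good variance by at least $v/8-36\theta_0^2v/16\ge v/16$, and its mean is smaller.

Every block has $3a/4\le\mathbb E\Psi\le a$. Hence $\eta\le a^2$ and $\sigma\ge a\theta_0/4=c$. Moreover,

$$\Delta\ge\frac{3a}{4\theta_0}\Big[1-\Big(1+\frac v{16\theta_0^2}\Big)^{-1/2}\Big]\gtrsim\frac{ah^2}{\theta_0^3},$$

which is the second bound in (17).

**Divergence.** Given the $z_i$, both laws factor over the cells. In cell $k$, containing $N_k$ observations, the likelihood ratio is

$$\Lambda=\tfrac12\prod_i(1+y_i)+\tfrac12\prod_i(1-y_i),\qquad y_i=\frac{hu_k(z_i)\zeta_i}{1+\theta_0\zeta_i}.$$

Under the good law the $y_i$ are independent and centered, with $|y_i|\le2h$. The cell contributes $\mathbb E[(\Lambda-1)\log\Lambda]$ to the divergence. There are three cases.

- If $N_k\le1$, then $\Lambda=1$ and the contribution is zero.
- If $8N_kh^2\le1$, then $\Lambda\ge\prod_i(1-y_i^2)^{1/2}\ge1/2$. Expanding $\Lambda-1$ into orthogonal products of the $y_i$ bounds the contribution by $2\mathbb E(\Lambda-1)^2\le2(\cosh(4N_kh^2)-1)\le32N_k^2h^4$.
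- If $8N_kh^2>1$, convexity of the divergence and (18) bound it by $8N_kh^2\le64N_k^2h^4$.

In all cases the contribution is at most $128N_k(N_k-1)h^4$. Averaging over the $z_i$,

$$\mathcal K\le\frac{128n^2h^4}L\le128\kappa^4n^2\rho^{2+p/\beta}=128\kappa^4t<\frac t{16}.$$

This completes the proof of Theorem 2. ∎

## D Proof of the Plug-in Rate

**Upper bound.** The proof of Lemma 5 applies equally when $T=E$ is the whole sample and $m=n$. For fixed $t$ and large $n$ we have $\lambda\ge\lambda_-$, because $\beta+p>1$. Also $\alpha_\lambda+\tau_\lambda=O(\gamma_n)$. Hence

$$\max_i\|\hat\Psi_i\|=O_P(1),\qquad\frac1n\sum_i\|\hat\Psi_i-\Psi_i\|=O_P(\gamma_n).$$

It follows that the numerator and squared denominator of $\hat J^{\rm pl}$ are within $O_P(\gamma_n)$ of their versions with true residuals. Up to $O(1/n)$, those versions are polynomials in bounded U-statistics, so they are within $O_P(n^{-1/2})$ of $\eta$ and $\sigma^2$. Since $\sigma\ge c$, part (i) follows.

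**Lower bound.** Use linear kernels on $[-1,1]$, $k_Z\equiv1$, and the regression kernel of Section C.1. Choose an eigenfunction $e$ with $|e|\le1$, $\mathbb Ee(Z)^2\ge1/2$ and eigenvalue of order $\lambda$. For $p<1$, take a cosine of frequency $\lceil\lambda^{-p}\rceil$. For $p=1$, take $e(z)=(-1)^z$ with $Z$ uniform on $\{1,\dots,2\lceil1/\lambda\rceil\}$. Define a noise variable $r$ by

$$P(r=\pm\tfrac12\mid Z)=\tfrac14\big(1\pm\tfrac12e(Z)\big),\qquad P(r=\pm\tfrac14\mid Z)=\tfrac14\big(1\mp e(Z)\big).$$

Then $\mathbb E[r\mid Z]=0$ and $\mathbb E[r^3\mid Z]=3e(Z)/128$. Let $X=\kappa\gamma_ne(Z)+r$ and $Y=r$. Since $\gamma_n\asymp\lambda^{\beta/2}$, (SRC) holds for small $\kappa$. The variable $\Psi=r^2$ has mean $5/32$ and standard deviation $3/32$, so $\sigma=15/1024$.

Let $G$ be the Gram matrix of $\ell$, let $S=G(G+n\lambda I)^{-1}$, and regard $e$ and $r$ as vectors in $\mathbb R^n$. With $\xi=Sr$ and $d=\kappa\gamma_n(I-S)e$, we have $\hat\Psi_i=(r_i-\xi_i+d_i)(r_i-\xi_i)$. By Lemma 5, for $k=1,2$,

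$$\frac1n\sum_i\hat\Psi_i^k=\frac1n\sum_ir_i^{2k}+\frac kn\sum_ir_i^{2k-1}(d_i-2\xi_i)+O_P(\gamma_n^2).$$

Split the vector $(r_i^{2k-1})_i$ into its conditional mean $\bar v$ given the $z_i$ and a centered part $\tilde v$. Since $0\preceq S\preceq I$, computing conditional variances shows that $\bar v^\top Sr/n$ and $\tilde v^\top d/n$ are $O_P(n^{-1/2})$. Also,

$$\mathbb E|\tilde v^\top Sr|\le\big(\mathbb E\,\tilde v^\top S\tilde v\cdot\mathbb E\,r^\top Sr\big)^{1/2}\le\mathbb E\operatorname{tr}S\le N(\lambda)=O(n\gamma_n^2),$$

where the last inequality uses operator concavity of $x/(x+\lambda)$. Because $n^{-1/2}=o(\gamma_n)$,

$$\frac1n\sum_i\hat\Psi_i=\frac5{32}+o_P(\gamma_n),\qquad\frac1n\sum_i\hat\Psi_i^2=\mathbb Er^4+\frac{3\kappa\gamma_n}{64}\cdot\frac{e^\top(I-S)e}n+o_P(\gamma_n).$$

By Cauchy–Schwarz and $(I-S)^{-1}=I+G/(n\lambda)$,

$$\frac{e^\top(I-S)e}n\ge\frac{(e^\top e/n)^2}{e^\top e/n+e^\top Ge/(n^2\lambda)} .$$

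We have $\mathbb E[e^\top Ge]/n^2=O(\lambda+1/n)=O(\lambda)$. By Markov's inequality, the right side therefore exceeds a positive constant with probability at least $3/4$ for large $n$.

Finally, $\hat h_{ij}=\hat\Psi_i\hat\Psi_j$, so $\hat J^{\rm pl}$ equals the empirical mean of $\hat\Psi$ divided by its empirical standard deviation, up to $O_P(1/n)$. The mean has error $o_P(\gamma_n)$, while the variance is too large by a constant multiple of $\gamma_n$ with probability at least $3/4-o(1)$. Hence $\hat J^{\rm pl}\le J-c_2\gamma_n$ with probability at least $1/2$ for large $n$. ∎
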